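# A Counting Proof of the Optimality Bounds for Fisher Linear Semi-Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fisher linear semi-discriminant analysis (FLsD) replaces the unknown classes of Fisher's method by threads, which are groups of samples known to share a class. Giannakopoulos and Petridis bounded the resulting error by invoking three results of matrix perturbation theory. This note derives all three of their bounds from a single sum of squares, using the spectral theorem, the Cauchy–Schwarz inequality and a count of rows against columns. Suppose that the squared distance from thread mean to class mean, averaged over the samples, is at most $\delta^2$. Then, at any fixed value of the trace-ratio parameter, each eigenvalue moves by at most $\delta^2$. An eigenvector whose eigenvalue is separated from the others by $\gamma>0$ turns through an angle of sine at most $2\delta^2/\gamma$. If the total scatter matrix $S_m$ is positive definite, each generalized eigenvalue relative to $S_m$ moves by at most $\delta^2/\lambda_{\min}(S_m)$. The hypothesis is weaker than the original one, and the eigenvector constant is halved.**

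***Index Terms*—Eigenvalue perturbation, Fisher linear discriminant analysis (FLD), must-link constraints.**

## I. Introduction

Finding the directions that separate several classes normally requires a label for every sample. Sometimes one knows only that certain samples belong together, as with neighboring frames of a speech recording. FLsD [1] treats each such group, or *class thread*, as a class of its own. The question is how far its output can be from that of FLD with the true labels.

A first answer was given for relevant component analysis by Bar-Hillel *et al.* [2], for groups sampled independently from their classes. Giannakopoulos and Petridis [1] dispensed with independence and assumed only that each thread mean lies within $\delta$ of its class mean. Their main result has three parts [1, Theorems 1–3], concerning eigenvalues, generalized eigenvalues and eigenvectors. The work in each part is done by a different cited theorem: Weyl's inequality [3, Corollary 8.1.6], its extension to pencils [4, Theorem 2.1], and an eigenvector perturbation theorem [3, Theorem 8.1.12].

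Known arguments already shorten this route. Weyl's inequality can be proved by intersecting two spectral subspaces and comparing Rayleigh quotients [5]. Pencils can be handled by whitening. Yu, Wang and Samworth [6] obtain an eigenvector bound of Davis–Kahan type [7] from Weyl's inequality and a residual estimate. This combination is the simplest earlier proof known to me. It still passes through perturbation theory in the spectral norm, which is more than the problem needs. The hypothesis on the threads controls the sum of the squares of all entries of the perturbation, and every required bound can be read from part of that sum.

The ingredients of this reading are classical. Writing the sum in two eigenbases, with doubly stochastic weights, is the first step of Hoffman and Wielandt [8], whose inequality is due to Löwner [9] in the symmetric case. Hoffman and Wielandt go on to minimize over doubly stochastic matrices using Birkhoff's theorem; see [10] for a proof that avoids linear programming. Here nothing is minimized. It suffices to use the familiar count that verifies Hall's condition for a doubly stochastic matrix. Related block arguments are standard in the study of spectral variation and appear recently in [11], [12]. The eigenvector step is the argument of [6] in coordinates. Joint bounds on eigenvalues and eigenspaces in the Frobenius norm have also been studied [13], [14]. No new inequality for general matrices is claimed.

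The contributions of this note are the following:

- One inequality (Lemma 2) replaces the three cited theorems. A block of its terms bounds the eigenvalues, and a column bounds the eigenvectors. No min–max principle, subspace intersection or form of Weyl's inequality is assumed or proved along the way.
- The same proof gives somewhat more than [1]. The thread means need be close to the class means only in mean square, repeated eigenvalues are allowed in the eigenvalue bounds, and the eigenvector constant is 2 rather than 4.

Section II sets up FLsD and proves the bounds. Section III compares the proof with the earlier ones. The Appendix proves the scatter decomposition and records the misprints in the statements of [1].

## II. Fisher Linear Semi-Discriminant Analysis

### A. Background on Fisher Linear Discriminant Analysis

Consider finitely many samples $\mathbf x\in\mathbb R^n$, partitioned into classes. Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathcal E$ is the average over all samples. Groups of samples are therefore weighted by their sizes, which is the convention needed for the scatter decompositions in [1].

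Let $\mathbf m$ be the overall mean and $\mathbf m_c$ the mean of the class $c$ that contains $\mathbf x$. The within-class and total scatter matrices are

$$S_w=\mathcal E\big[(\mathbf x-\mathbf m_c)(\mathbf x-\mathbf m_c)^\top\big],\qquad S_m=\mathcal E\big[(\mathbf x-\mathbf m)(\mathbf x-\mathbf m)^\top\big].$$

The trace-ratio form of FLD leads to the eigenproblem of $S_w-\theta S_m$, with a real parameter $\theta$. The ratio-trace form leads to the pencil $(S_w,S_m)$, whose generalized eigenvalues are the roots $\rho$ of $\det(S_w-\rho S_m)=0$.

### B. Definition of FLsD

*Definition 1 (FLsD [1]):* Partition each class into nonempty threads, and let $\mathbf m_v$ be the mean of the thread $v$ that contains $\mathbf x$. FLsD solves the eigenproblems above with $S_w$ replaced by

$$S_w^h=\mathcal E\big[(\mathbf x-\mathbf m_v)(\mathbf x-\mathbf m_v)^\top\big].$$

### C. Optimality of FLsD

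*Definition 2 (Thread Offset):* The offset of a sample in thread $v$ and class $c$ is $\mathbf d=\mathbf m_c-\mathbf m_v$.

The hypothesis of all three theorems is

$$\mathcal E\|\mathbf d\|^2\le\delta^2. \tag{1}$$

It holds in particular under the assumption of [1], which is that $\|\mathbf d\|\le\delta$ for every thread. The offsets enter through the law of total variance.

*Lemma 1:* $S_w-S_w^h=\mathcal E[\mathbf d\mathbf d^\top]$.

The Appendix gives the two-line proof.

Fix any real $\theta$. By the spectral theorem, there are orthonormal bases $(\mathbf a_j)$ and $(\mathbf b_k)$ of $\mathbb R^n$ with

$$(S_w-\theta S_m)\mathbf a_j=\lambda_j\mathbf a_j,\qquad (S_w^h-\theta S_m)\mathbf b_k=\mu_k\mathbf b_k,$$

where $\lambda_1\le\dots\le\lambda_n$ and $\mu_1\le\dots\le\mu_n$. For any such bases, form the $n\times n$ table

$$p_{jk}=(\mathbf a_j^\top\mathbf b_k)^2\ge0 .$$

Every row and every column sums to 1, since it lists the squared coordinates of a unit vector in an orthonormal basis.

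*Lemma 2:* Under (1),

$$\sum_{j,k}p_{jk}(\lambda_j-\mu_k)^2\le\delta^4. \tag{2}$$

*Proof:* The two eigenvalue equations, the symmetry of the matrices and Lemma 1 give

$$(\lambda_j-\mu_k)\,\mathbf a_j^\top\mathbf b_k=\mathbf a_j^\top(S_w-S_w^h)\mathbf b_k=\mathcal E\big[(\mathbf a_j^\top\mathbf d)(\mathbf b_k^\top\mathbf d)\big].$$

By Cauchy–Schwarz, the square of the right side is at most $\mathcal E[(\mathbf a_j^\top\mathbf d)^2]\,\mathcal E[(\mathbf b_k^\top\mathbf d)^2]$. The sum of these products over $j,k$ is $(\mathcal E\|\mathbf d\|^2)^2\le\delta^4$. ∎

All terms of (2) are nonnegative, so any of them may be discarded. Keeping a corner block bounds the eigenvalues.

*Theorem 1:* Under (1), for every $\theta$ and every $i$,

$$|\lambda_i-\mu_i|\le\delta^2 .$$

*Proof:* Suppose that $\lambda_i\ge\mu_i$. The rows $j\ge i$ of the table have total $n-i+1$, while the columns $k>i$ have total only $n-i$. The entries with $j\ge i$ and $k\le i$ therefore sum to at least 1. For each of them, $\lambda_j-\mu_k\ge\lambda_i-\mu_i\ge0$. Hence

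$$(\lambda_i-\mu_i)^2\le\sum_{j\ge i,\;k\le i}p_{jk}(\lambda_j-\mu_k)^2\le\delta^4 .$$

If $\lambda_i<\mu_i$, exchange $\lambda$ with $\mu$ and transpose the table, which leaves (2) unchanged. ∎

The bound for pencils is the same statement for whitened data.

*Theorem 2:* Assume (1), and let $S_m$ be positive definite. Let $\rho_1\le\dots\le\rho_n$ and $\sigma_1\le\dots\le\sigma_n$ be the generalized eigenvalues of $(S_w,S_m)$ and $(S_w^h,S_m)$. Then, for every $i$,

$$|\rho_i-\sigma_i|\le\frac{\delta^2}{\lambda_{\min}(S_m)} .$$

*Proof:* Multiply every sample by $W=S_m^{-1/2}$. The within-class and within-thread scatter matrices become $WS_wW$ and $WS_w^hW$. Their eigenvalues are the $\rho_i$ and the $\sigma_i$, because $WSW-\rho I=W(S-\rho S_m)W$ for any $S$. The offsets become $W\mathbf d$, and $\mathcal E\|W\mathbf d\|^2\le\delta^2/\lambda_{\min}(S_m)$. Apply Theorem 1 to these data with $\theta=0$. ∎

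Keeping one column of (2) bounds the eigenvectors.

*Theorem 3:* Assume (1). Fix $\theta$ and $i$, and suppose that $|\lambda_j-\lambda_i|\ge\gamma>0$ for all $j\ne i$. Then

$$\operatorname{dist}\big(\operatorname{span}\{\mathbf a_i\},\operatorname{span}\{\mathbf b_i\}\big):=\sqrt{1-(\mathbf a_i^\top\mathbf b_i)^2}\le\frac{2\delta^2}{\gamma}.$$

*Proof:* Column $i$ sums to 1, and $(s+t)^2\le2s^2+2t^2$. Thus, by (2) and Theorem 1,

$$\gamma^2(1-p_{ii})\le\sum_jp_{ji}(\lambda_j-\lambda_i)^2\le2\sum_jp_{ji}(\lambda_j-\mu_i)^2+2(\mu_i-\lambda_i)^2\le4\delta^4 .$$

Divide by $\gamma^2$ and take square roots. ∎

Theorems 1–3 contain the theorems of the same numbers in [1], with the misprints listed in the Appendix corrected.

## III. Discussion

Table I lists what each route has to establish once its citations are unfolded. All three routes also use the spectral theorem and Lemma 1.

TABLE I. INGREDIENTS OF THE THREE PROOFS

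| Step | Original proof [1] | Route through [5], [6] | This note |
|---|---|---|---|
| Size of the perturbation | Spectral norm bound | Spectral norm bound | Inequality (2) |
| Eigenvalues | Min–max principle, then Weyl's inequality | Subspace intersection and Rayleigh quotient bounds, giving Weyl's inequality | A block of (2) |
| Pencils | Weyl's inequality for pencils | Whitening | Whitening |
| Eigenvectors | Invariant subspace perturbation theorem | A separate residual estimate, with Weyl's inequality | A column of (2), with Theorem 1 |

The middle route is already short, so the gain over it is mainly one of structure. After bounding the perturbation, that route needs two further matrix arguments, one with a specially constructed test vector and one with a residual. Here, once (2) is written down, Theorems 1 and 3 are statements about a table of nonnegative numbers.

The saving comes from proving less about general matrices. For an arbitrary symmetric perturbation, the count bounds each eigenvalue shift by the Frobenius norm, which can exceed Weyl's bound by a factor of $\sqrt n$. In terms of $\delta$, nothing is lost: if $n=1$ and every offset is $\pm\delta$, then $S_w-S_w^h=\delta^2$, and Theorems 1 and 2 hold with equality.

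As in [1], Theorems 1 and 3 compare the two problems at the same $\theta$, and the theorems are stated for the within-class and total scatter. They transfer to the between-class matrices $S_b=S_m-S_w$ and $S_b^h=S_m-S_w^h$, each paired with $S_m$, since $S_b-\theta S_m=-(S_w-(1-\theta)S_m)$ and likewise for threads. When $S_w$ is invertible, the pencils $(S_m,S_w)$ and $(S_b,S_w)$ have the same eigenvectors as $(S_w,S_m)$. Their eigenvalues are $1/\rho_i$ and $1/\rho_i-1$, and Theorem 2 applies to them through that change of variable.

## Appendix

*Proof of Lemma 1:* Write $\mathbf x-\mathbf m_c=(\mathbf x-\mathbf m_v)-\mathbf d$ and average the outer product of this vector with itself. Within each thread, $\mathbf d$ is constant and $\mathbf x-\mathbf m_v$ sums to zero. The cross terms therefore vanish, leaving $S_w=S_w^h+\mathcal E[\mathbf d\mathbf d^\top]$. ∎

*Misprints in the statements of [1]:*

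1. Lemma 1 of [1] prints the perturbation with the opposite sign. The sign used here agrees with the appendix of [1].
2. The denominator $\lambda_{\min}(S)$ in its Theorem 2 stands for $\lambda_{\min}(S_m)$, which must be positive for the bound to be defined.
3. Its Theorem 3 omits the square on the inner product. Theorem 3 above bounds the unsquared expression too: choose the sign of $\mathbf b_i$ so that $t=\mathbf a_i^\top\mathbf b_i\in[0,1]$, and use $1-t\le1-t^2$.
4. Its Theorem 3 prints the gap condition as $|\lambda_i-\lambda_j|\le\delta_\lambda$ for all $j$. The intended condition, which the result cited there requires, is $|\lambda_i-\lambda_j|\ge\delta_\lambda$ for $j\ne i$, so that $\delta_\lambda$ is our $\gamma$.

The last correction is necessary, because the printed condition allows $\delta_\lambda\to\infty$ and would force the eigenvectors to coincide. For a counterexample, take $\theta=0$ and let each class consist of two threads with offsets $\pm(1,1)^\top$. Let each thread have four points, displaced from its mean by $(\pm1,\pm2)^\top$. Then

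$$S_w^h=\begin{pmatrix}1&0\\0&4\end{pmatrix},\qquad S_w=\begin{pmatrix}2&1\\1&5\end{pmatrix},$$

and these matrices have no common eigenvector.

## References

[1] T. Giannakopoulos and S. Petridis, "Fisher linear semi-discriminant analysis for speaker diarization," *IEEE Trans. Audio, Speech, Lang. Process.*, 2012, doi:10.1109/TASL.2012.2191285.

[2] A. Bar-Hillel, T. Hertz, N. Shental, and D. Weinshall, "Learning a Mahalanobis metric from equivalence constraints," *J. Mach. Learn. Res.*, vol. 6, pp. 937–965, 2005.

[3] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 3rd ed. Baltimore, MD: Johns Hopkins Univ. Press, 1996.

[4] Y. Nakatsukasa, "Absolute and relative Weyl theorems for generalized eigenvalue problems," *Linear Algebra Appl.*, vol. 432, pp. 242–248, 2010.

[5] Y. Ikebe, T. Inagaki, and S. Miyamoto, "The monotonicity theorem, Cauchy's interlace theorem, and the Courant–Fischer theorem," *Amer. Math. Monthly*, vol. 94, pp. 352–354, 1987.

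[6] Y. Yu, T. Wang, and R. J. Samworth, "A useful variant of the Davis–Kahan theorem for statisticians," *Biometrika*, vol. 102, pp. 315–323, 2015.

[7] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, vol. 7, pp. 1–46, 1970.

[8] A. J. Hoffman and H. W. Wielandt, "The variation of the spectrum of a normal matrix," *Duke Math. J.*, vol. 20, pp. 37–39, 1953.

[9] K. Löwner, "Über monotone Matrixfunktionen," *Math. Z.*, vol. 38, pp. 177–216, 1934.

[10] J. H. Wilkinson, "Elementary proof of the Wielandt–Hoffman theorem and of its generalization," Stanford Univ., Tech. Rep. CS 150, 1970.

[11] Q. Tang, "A truncated singular-value bound for spectral variation of normal matrices," arXiv:2609.09177, 2026.

[12] L.-H. Zhang and R.-C. Li, "On a conjecture related to eigenvalue perturbations," arXiv:2609.25552, 2026.

[13] W. Li and W. Sun, "Combined perturbation bounds: I. Eigensystems and singular value decompositions," *SIAM J. Matrix Anal. Appl.*, vol. 29, pp. 643–655, 2007.

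[14] X. S. Chen and H. Xu, "Combined perturbation bounds for eigenstructure of Hermitian matrices and singular structure of general matrices," arXiv:2509.10688, 2025.
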